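\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BZ}{\mathbb{Z}}

\begin{document}

\title{Crossing Rational Levels: A Short Route to Constants of Motion in Optimization Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Piliouras and Wang on constants of motion says that gradient descent on $\BR^d$ has $d$ invariant functions which are independent on an open dense subset of the non-fixed points. We obtain these functions from a single rule: list the rational numbers, find the first one that the loss jumps over along an orbit, and record the point from which the jump is made. The rule is verified in two paragraphs, which replace a chain of four lemmas on fundamental sets. We also show that the original statement can fail in the upper half of its step-size range. Our proof covers every case in which it is true, and the same rule applies to multiplicative weights update and on manifolds.
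\end{abstract}

\section{Introduction}
First-order learning algorithms have simple update rules, yet their orbits can be complicated. Multiplicative Weights Update (MWU) can be chaotic in small congestion games \cite{PPP}, and so can gradient descent in matrix factorization when the step is large \cite{LM}. One way to exhibit order in such a system is to find quantities that stay constant along its orbits.

Piliouras and Wang \cite{PW} showed that small steps come with as many such quantities as there are dimensions. Their main theorem \cite[Theorem 5.4]{PW} concerns the map $T(\vec{x})=\vec{x}-\eta\nabla f(\vec{x})$ on $\BR^d$. It assumes that the second partial derivatives of $f\in C^2$ are bounded by $L$, that $T$ is proper, and that $\eta<\frac{2}{dL}$. It concludes that $T$ is a global diffeomorphism with $d$ invariant functions, continuous and independent on an open dense subset of the non-fixed points.

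These functions are the coordinates of a representative chosen on each orbit. The difficulty is to make the choice vary regularly with the orbit, although different orbits sweep out different ranges of $f$ and the critical points may be arbitrarily degenerate. The proof in \cite{PW} assembles the choice from countably many small neighborhoods in the phase space. This leads to our question:

\emph{Can the representative of an orbit be read directly from the values of the loss along it?}

\paragraph{Our results and contributions.}
It can, with the following consequences.
\begin{enumerate}
\item We give an explicit selection rule (Proposition \ref{prop:main}). Its proof uses only that every open interval contains a rational number and that every nonempty set of positive integers has a least element. The theorem of Piliouras and Wang follows in a few lines (Theorem \ref{thm:GD}).

\item We determine exactly when the original statement holds. It is true for $\eta<\frac{1}{dL}$, even without the properness assumption. For $\frac{1}{dL}\le\eta<\frac{2}{dL}$ it is true if and only if the Jacobian of $T$ is nowhere singular. At each of these larger step sizes there is a convex $f$ for which both of its conclusions fail (Proposition \ref{prop:sharp}).

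\item The same rule gives invariant functions for MWU and on manifolds, and it classifies orbits. For completeness, Section \ref{sec:games} records short proofs of the two theorems of \cite{PW} on coordination games.
\end{enumerate}
The separate statements of \cite{PW} about invariants given by infinite series play no part in the main theorem, and we do not treat them.

\subsection{Related Work}
{\bf Invariants from orbit representatives} The closest works are \cite{PW} and the paper of Stebe \cite{Stebe} on which it builds. Stebe studied an iteration that maximizes a polynomial over a product of simplices. We take from these papers the idea of using the coordinates of an orbit representative as invariants. We know of no later simplification of their proof, and Section \ref{sec:select} compares it with ours.

Two other devices that we use are standard. Choosing the first suitable member of a countable list is common in the theory of Borel selectors; see \cite{Burgess,Miller} for selection theorems about orbits. Minimizing an integer over an open set is the usual way to show that the nullity of a smooth map is locally constant on an open dense set. Our contribution is to apply both devices to the levels of the loss, which removes the need for any preparation in the phase space. The descent inequality is classical, and the invertibility of gradient descent for small steps appears in \cite{LSJR}.

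\medskip\noindent
{\bf Other conservation laws} Bailey, Gidel and Piliouras \cite{BGP} found a quadratic invariant for alternating gradient play in zero-sum games, which \cite{PW} adapted to coordination games. Yi and You \cite{YY} classify, for several network architectures, the laws that survive gradient steps for all losses simultaneously. Such laws are scarce. The invariants considered here depend on both $f$ and $\eta$.

\section{Preliminaries}
\textbf{Notations} Vectors are written in bold, and points of a general space $M$ in ordinary type. The symbol $\norm{\cdot}$ stands for the Euclidean norm or the induced operator norm. For a map $T:M\to M$, the set of fixed points is $F$ and its complement is $M-F$. If $T$ is a bijection, the orbit of $x$ is $[x]=\{T^n(x):n\in\BZ\}$.

\paragraph{Invariance and Independence}
A map $\varphi$ defined on $M$ is \emph{$T$-invariant} if $\varphi\circ T=\varphi$. As in \cite[Remark 5.5]{PW}, real functions $\varphi_1,\dots,\varphi_d$ are \emph{independent} on an open subset of a $d$-dimensional manifold if $(\varphi_1,\dots,\varphi_d)$ is a local diffeomorphism there.

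\paragraph{Proper Maps}
A continuous map is \emph{proper} if compact sets have compact preimages. Beyond textbook analysis we quote only the classical global inversion theorem, which \cite{PW} also uses. It serves only to invert $T$, and it can be avoided when $\eta<\frac{1}{dL}$.

\begin{theorem}[Hadamard; see Theorem 2 of \cite{Ho}]\label{thm:hadamard}
A proper local homeomorphism $\BR^d\to\BR^d$ is a homeomorphism onto $\BR^d$.
\end{theorem}

\section{Selection of Orbit Representatives}\label{sec:select}

\subsection{Classic Perspective}
A \emph{fundamental set} is a subset of $M-F$ that meets each non-fixed orbit exactly once. Once descent and invertibility are known, the proof in \cite[Lemmas B.3--B.6]{PW} has four stages.
\begin{enumerate}
\item Every non-fixed point is given a neighborhood whose iterates are pairwise disjoint.
\item Results from stability theory are invoked to find one $\epsilon>0$ such that every non-fixed orbit reaches distance $\epsilon$ from $F$.
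\item The points at distance at least $\epsilon$ from $F$ are covered by countably many of these neighborhoods. Deleting from each one all iterates of its predecessors leaves a fundamental set.
\item All iterates of the boundary of this set are discarded. What remains must be shown to be open and dense, with a continuous representative.
\end{enumerate}

\subsection{Level Crossings}
A decreasing sequence can jump over a given number at most once. This observation takes the place of the first three stages, and choosing a minimum takes the place of the fourth.

\begin{proposition}\label{prop:main}
Let $T$ be a homeomorphism of a Hausdorff space $M$, and let $f:M\to\BR$ be continuous with $f(T(x))<f(x)$ for all $x\in M-F$. Then there is a $T$-invariant map $\varphi:M\to M$ with $\varphi(x)\in[x]$ for all $x$, such that
\[
G=\{x\in M-F:\ \varphi\text{ coincides with a single power of }T\text{ on a neighborhood of }x\}
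\]
is open and dense in $M-F$.
\end{proposition}

\begin{proof}
List the rational numbers as $q_1,q_2,\dots$. Let $x\in M-F$. Since $T$ is a bijection, $[x]$ contains no fixed point, so $f(T^n(x))$ is strictly decreasing in $n\in\BZ$. Let $k(x)$ be the least $k$ such that
\begin{equation}\label{eq:jump}
f(T^{n+1}(x))<q_k<f(T^n(x))
\end{equation}
for some $n\in\BZ$. It exists because some rational lies between $f(T(x))$ and $f(x)$. By monotonicity, exactly one $n$ satisfies (\ref{eq:jump}) with $k=k(x)$, and we put $\varphi(x)=T^n(x)$. On $F$ we put $\varphi(x)=x$. Replacing $x$ by $T(x)$ keeps $k(x)$ and lowers $n$ by one, so $\varphi$ is invariant.

The set $G$ is open by its definition. Given a nonempty open set $U\subset M-F$, choose $x\in U$ with $k(x)$ as small as possible, and let $n$ be the corresponding integer. By continuity, the two strict inequalities (\ref{eq:jump}), with this $n$ and $k=k(x)$, hold at every $y$ in a neighborhood $V\subset U$ of $x$. Thus $k(y)\le k(x)$ on $V$, and the choice of $x$ forces equality. Hence $\varphi=T^n$ on $V$, so $x\in G\cap U$.
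\end{proof}

\paragraph{Example}
Gradient descent on $f(x)=x^2/2$ with step $1/2$ is $T(x)=x/2$. If $q_1=1/2$, then (\ref{eq:jump}) with $k=1$ reads $1<|T^n(x)|<2$. Unless $|x|$ is zero or a power of two, $\varphi(x)$ is therefore the signed significand of $x$ in binary scientific notation. The dynamics changes only the exponent.

\begin{remark}
The image $\varphi(M-F)$ is a fundamental set. It is the one that the third stage above would produce from the sets $\{f\circ T<q_k<f\}$, but the proof never has to examine it or its boundary.

Avoiding the second stage matters, because its claim can fail on $\BR^d$. Take $d=1$ and $f'(x)=\sin(x^2)/(1+x^2)$, so that $|f''|\le2$. For $\eta<1/2$ the map $T$ is an increasing diffeomorphism. It preserves each interval between consecutive fixed points $\sqrt{m\pi}$ and $\sqrt{(m+1)\pi}$, and the lengths of these intervals tend to zero.
\end{remark}

\section{Invariant Functions for First-order Methods}\label{sec:first}
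To apply Proposition \ref{prop:main} to an algorithm, it remains to check that the update is invertible and decreases the loss.

\subsection{Invariant Functions for Gradient Descent}
Let $T(\vec{x})=\vec{x}-\eta\nabla f(\vec{x})$ with $\eta>0$. The two hypotheses of \cite[Theorem 5.4]{PW} are as follows.

\begin{assumption}\label{ass:hess}
The function $f:\BR^d\to\BR$ is $C^2$, and every entry of $\nabla^2f$ is bounded in absolute value by $L>0$.
\end{assumption}

\begin{assumption}\label{ass:proper}
The map $T$ is proper.
\end{assumption}

By the chain rule, $T$ can be a diffeomorphism only if
\begin{equation}\label{eq:det}
\det\bigl(I-\eta\nabla^2f(\vec{x})\bigr)\ne0\qquad\text{for all }\vec{x}\in\BR^d.
\end{equation}
The next theorem therefore contains every true instance of \cite[Theorem 5.4]{PW}.

\begin{theorem}\label{thm:GD}
Suppose that Assumptions \ref{ass:hess} and \ref{ass:proper} hold, that $\eta<\frac{2}{dL}$, and that the necessary condition (\ref{eq:det}) is met. Then $T$ is a global $C^1$ diffeomorphism, and there are $T$-invariant functions $\varphi_1,\dots,\varphi_d:\BR^d\to\BR$ that are $C^1$ and independent on an open dense subset of $\BR^d-F$.

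If $\eta<\frac{1}{dL}$, then Assumption \ref{ass:proper} and (\ref{eq:det}) both follow from Assumption \ref{ass:hess}.
\end{theorem}

\begin{proof}
The operator norm is at most the Frobenius norm, so $\norm{\nabla^2f}\le dL$. Taylor's formula gives
\[
f(T(\vec{x}))\le f(\vec{x})-\eta\Bigl(1-\frac{\eta dL}{2}\Bigr)\norm{\nabla f(\vec{x})}^2,
\]
so $f\circ T<f$ outside $F=\{\nabla f=\vec{0}\}$. By (\ref{eq:det}) and the inverse function theorem, $T$ is a local $C^1$ diffeomorphism, and by Theorem \ref{thm:hadamard} it is a global one. Let $\varphi_1,\dots,\varphi_d$ be the coordinates of the invariant map $\varphi$ of Proposition \ref{prop:main}. Near each point of the open dense set $G$, the map $\varphi$ equals some $T^n$, which is a $C^1$ diffeomorphism. This proves the first assertion.

If $\eta dL<1$, then $\norm{\eta\nabla^2f}<1$ gives (\ref{eq:det}), and $\norm{T(\vec{x})}\ge(1-\eta dL)\norm{\vec{x}}-\eta\norm{\nabla f(\vec{0})}$ gives properness.
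\end{proof}

\begin{remark}
For $\eta<\frac{1}{dL}$ one does not need Theorem \ref{thm:hadamard}. The equation $T(\vec{x})=\vec{y}$ has exactly one solution because $\vec{x}\mapsto\vec{y}+\eta\nabla f(\vec{x})$ is a contraction.
\end{remark}

Condition (\ref{eq:det}) is absent from the statement in \cite{PW}, whose proof obtains it by letting $\eta$ tend to zero. It cannot be omitted for any $\eta\ge\frac{1}{dL}$, even if one asks only for the invariant functions.

\begin{proposition}\label{prop:sharp}
For all $d\ge1$, $L>0$ and $\eta\ge\frac{1}{dL}$, there is a convex $f$ satisfying Assumptions \ref{ass:hess} and \ref{ass:proper} such that $T$ is not injective and no $d$ invariant functions are independent on an open dense subset of $\BR^d-F$.
\end{proposition}

\begin{proof}
Choose $h\in C^2(\BR)$ with $h'(0)=0$ and $0\le h''\le1$, where $h''=1$ on $[-1,1]$ and $h''=0$ outside $[-2,2]$. Put $\vec{u}=(1,\dots,1)/\sqrt d$, $t=\langle\vec{u},\vec{x}\rangle$ and $f(\vec{x})=h(t)/\eta$. Then $f$ is convex, and each entry of its Hessian equals $h''(t)/(\eta d)\in[0,L]$. The map $T(\vec{x})=\vec{x}-h'(t)\vec{u}$ is proper because $h'$ is bounded.

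On the open slab $W=\{0<t<1\}$ we have $T(\vec{x})=\vec{x}-t\vec{u}$. So $W\subset\BR^d-F$, and $T$ is constant on each segment of $W$ parallel to $\vec{u}$. Any invariant map $\varphi=\varphi\circ T$ is also constant on these segments, so it is injective on no nonempty open subset of $W$.
\end{proof}

\subsection{Invariant Functions for Multiplicative Weights Update}
Let $M$ be the product of $N$ probability simplices, the $i$-th of which has coordinates $x_{i1},\dots,x_{in_i}$. Its dimension is $d=\sum_i(n_i-1)$. With learning rates $\epsilon_i>0$ and $g_{ij}=\frac{\partial f}{\partial x_{ij}}(\vec{x})$, MWU is the map
\begin{equation}\label{eq:MWU}
T(\vec{x})_{ij}=\frac{x_{ij}\,w(\epsilon_ig_{ij})}{Z_i},\qquad Z_i=\sum_sx_{is}\,w(\epsilon_ig_{is}),
\end{equation}
where $w(t)=e^{-t}$ in the exponential variant and $w(t)=1-t$ in the linear one.

\begin{theorem}\label{thm:MWU}
Let $f$ be $C^2$ on a neighborhood of $M$. For all sufficiently small learning rates, either variant of (\ref{eq:MWU}) is a homeomorphism of $M$ with $d$ invariant functions that are $C^1$ and independent on an open dense subset of $M-F$.
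\end{theorem}

\begin{remark}
This is the existence part of \cite[Theorem 5.9]{PW}. That statement calls $f$ differentiable, but its proof uses the Jacobian of $T$, so we have made the $C^2$ hypothesis explicit. Appendix \ref{app} checks invertibility and descent.
\end{remark}

\subsection{Invariant Functions for Manifold Gradient Descent}
The next corollary applies to Riemannian gradient descent, $T(x)=\mathrm{Retr}_x(-\eta\,\mathrm{grad}f(x))$, whenever this map is a diffeomorphism and decreases $f$ at non-fixed points. The existence argument for manifolds in \cite{PW} starts from the same two properties.

\begin{corollary}\label{cor:manifold}
Let $T$ be a $C^1$ diffeomorphism of a $d$-dimensional manifold $M$ without boundary, and let $f$ be continuous with $f\circ T<f$ on $M-F$. Then $T$ has $d$ real invariant functions that are $C^1$ and independent on an open dense subset of $M-F$.
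\end{corollary}

The proof, also in Appendix \ref{app}, composes $\varphi$ with charts.

\subsection{Classification of Orbits}
The orbit classifier of \cite[Proposition 5.14]{PW} requires no further work.

\begin{corollary}
The map of Proposition \ref{prop:main} satisfies $\varphi(x)=\varphi(y)$ if and only if $[x]=[y]$.
\end{corollary}

\begin{proof}
An invariant map is constant on orbits. Conversely, a common value of $\varphi(x)$ and $\varphi(y)$ lies in $[x]\cap[y]$, and orbits that meet are equal.
\end{proof}

\section{Absence of Chaos: Alternating Play in Coordination Games}\label{sec:games}
This section is independent of the previous ones. In a bipartite coordination game, stack the strategies of the two groups into vectors $X,Y$ and the payoff matrices into a block matrix $A$. Alternating gradient ascent with rates $\eta_1,\eta_2>0$ is the linear map $T(X,Y)=(X',Y')$ given by
\[
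X'=X+\eta_1AY,\qquad Y'=Y+\eta_2A^{\top}X'.
\]
Two points form a \emph{scrambled pair} if the distance between their $k$-th iterates has lower limit zero and positive upper limit as $k\to\infty$. A set is \emph{scrambled} if any two distinct points of it form such a pair.

Theorems 4.1 and 4.3 of \cite{PW} say that the function $\Phi$ below is invariant and that scrambled sets have measure zero. Our proof of the first condenses the computation in \cite{BGP,PW}. For the second we use the folklore fact that scrambled pairs of linear maps occur only in infinite dimensions; see \cite{BBMP} for that theory.

\begin{theorem}
The function $\Phi(X,Y)=\norm{X}^2/\eta_1-\norm{Y}^2/\eta_2+\langle X,AY\rangle$ is $T$-invariant, and $T$ has no scrambled pair. In particular, every scrambled set has Lebesgue measure zero.
\end{theorem}

\begin{proof}
The update rule gives
\[
\Phi(X,Y)=\frac{\langle X,X'\rangle}{\eta_1}-\frac{\norm{Y}^2}{\eta_2},\qquad
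\Phi(X',Y')=\frac{\norm{X'}^2}{\eta_1}-\frac{\langle Y,Y'\rangle}{\eta_2}.
\]
Their difference is $\langle AY,X'\rangle-\langle Y,A^{\top}X'\rangle=0$.

Let $\vec{v}$ be the difference of two points, and suppose that $T^{k_i}\vec{v}\to\vec{0}$ with $k_i\to\infty$. Then $T^{k_i}T^j\vec{v}=T^jT^{k_i}\vec{v}\to\vec{0}$ for every $j\ge0$. So $T^{k_i}\to0$ in norm on the finite-dimensional invariant subspace $E$ spanned by the vectors $T^j\vec{v}$. Hence $\norm{T^m|_E}<1$ for some $m\ge1$. It follows that $T^k\vec{v}\to\vec{0}$, and the pair is not scrambled.
\end{proof}

\section{Conclusion}
The $d$ constants of motion of gradient descent can be taken to be the coordinates of the point from which the loss jumps over a rational level, namely the first level in a fixed list that the orbit jumps over at all. Invariance follows from the definition, and independence on an open dense set follows by minimizing the index of that level. The algorithm enters only through descent and invertibility. Under the Hessian bound, descent is guaranteed below the step size $\frac{2}{dL}$, whereas invertibility and a full set of independent invariants are guaranteed only below $\frac{1}{dL}$.

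\appendix
\section{Missing proofs of Section \ref{sec:first}}\label{app}

\noindent\textbf{Proof of Theorem \ref{thm:MWU}}
\begin{proof}
Let $\epsilon=\max_i\epsilon_i$. For small $\epsilon$, all the weights $w(\epsilon_ig_{ij})$ are at least $1/2$ on the compact set $M$. Then $Z_i\ge1/2$, and $T$ maps $M$ into itself without changing which coordinates are positive.

\medskip\noindent
\textbf{Invertibility.} Formula (\ref{eq:MWU}) defines a $C^1$ map near $M$ within the affine hull of $M$. Its derivative is jointly continuous in the point and the learning rates, and the map is the identity when the rates vanish. So $\norm{DT-I}\le1/2$ on $M$ for small $\epsilon$. Since $M$ is convex, $T-\mathrm{id}$ is then $\frac12$-Lipschitz on $M$, and $T$ is injective.

Let $\sigma$ be the relative interior of a face of $M$. The set $T(\sigma)$ is open in $\sigma$ by the inverse function theorem. It is closed in $\sigma$ because it equals $T(M)\cap\sigma$. As $\sigma$ is connected, $T(\sigma)=\sigma$. Thus $T$ is a continuous bijection of the compact set $M$, hence a homeomorphism, and it restricts to a $C^1$ diffeomorphism of the relative interior $M^\circ$.

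\medskip\noindent
\textbf{Descent.} Put $\vec{y}=T(\vec{x})$ and $\vec{v}=\vec{y}-\vec{x}$. Fix $i$ and let $j$ range over the indices with $x_{ij}>0$. The other $v_{ij}$ vanish, so $\sum_jv_{ij}=0$. In the exponential and linear variants respectively,
\[
\epsilon_ig_{ij}=-\log Z_i-(\log y_{ij}-\log x_{ij}),\qquad
\epsilon_ig_{ij}=(1-Z_i)-Z_i\frac{v_{ij}}{x_{ij}}.
\]
Multiply by $v_{ij}$ and sum over $j$, so that the terms independent of $j$ drop out. The logarithm has slope at least $1$ on $(0,1]$, and $Z_i/x_{ij}\ge1/2$. In both cases, therefore, $\epsilon_i\sum_jg_{ij}v_{ij}\le-\frac12\sum_jv_{ij}^2$. With $K=\max_M\norm{\nabla^2f}$, Taylor's formula gives
\[
f(\vec{y})-f(\vec{x})\le-\frac12\Bigl(\frac1\epsilon-K\Bigr)\norm{\vec{v}}^2,
\]
which is negative when $\epsilon K<1$ and $\vec{x}\notin F$.

\medskip
Proposition \ref{prop:main} now supplies $\varphi$ and $G$. The $d$ coordinates $x_{ij}$ with $j<n_i$ form a chart of $M^\circ$. The corresponding coordinates of $\varphi$ are therefore $C^1$ and independent on $G\cap M^\circ$, which is open and dense in $M-F$.
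\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:manifold}}
\begin{proof}
Take a maximal family of charts with nonempty, pairwise disjoint domains. The union $W$ of these domains is open, and it is dense by maximality. Let $\psi:M\to\BR^d$ agree with the charts on $W$ and vanish elsewhere. With $\varphi$ and $G$ as in Proposition \ref{prop:main}, the map $\psi\circ\varphi$ is invariant and is a local $C^1$ diffeomorphism on $G\cap\varphi^{-1}(W)$. This set is open and dense in $G$, and hence in $M-F$, because $\varphi|_G$ is a continuous open map.
\end{proof}

\end{document}
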